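\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\QED}{\nobreak\hfill\hbox{$\square$}}
\newcommand{\head}[1]{\par\vspace{.1in}\noindent{\bf #1:}}
\newcommand{\pf}{\par\noindent{\bf Proof:} }
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Weighted Statistical Binning: a short proof of
statistical consistency}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Species trees are often estimated by combining gene trees, and errors in the
gene trees can carry over to the species tree. Weighted statistical binning
addresses this problem by grouping genes that show no well supported conflict
and estimating one tree per group. Bayzid, Mirarab, Boussau and Warnow proved
that the resulting pipeline is statistically consistent under the
multi-species coalescent. Their proof determines the bins by an induction over
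the steps of a graph coloring heuristic. We show that the bins need not be
determined: the theorem follows in one paragraph from a standard fact about a
single gene, and holds for every proper coloring. We prove the single-gene
fact as well. The same approach gives a short proof that unweighted binning is
inconsistent. One further inequality shows that, for identically distributed
genes and summary methods such as ASTRAL, the numbers of genes and sites may
grow at arbitrary relative rates.

\section*{Introduction}

Incomplete lineage sorting causes the trees of individual genes to differ from
the tree of the species that carry them. Summary methods recover the species
tree from the distribution of gene trees, but the gene trees must first be
estimated from sequences. A guarantee for the whole analysis therefore has to
cover both stages. We use the setting of Bayzid et al.~\cite{wsb}, with a fixed
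set of $n\ge4$ species.

\head{Definition 1}
In the {\bf GTR+MSC} model, gene trees are drawn independently from the
multi-species coalescent (MSC) on a binary species tree with positive branch
lengths. Let $t_1,t_2,\ldots$ be their unrooted topologies. Gene $i$ has its
own General Time Reversible (GTR) parameters $\theta_i$, consisting of positive
finite branch lengths and an irreducible reversible $4\times4$ rate matrix.
These may be fixed or random, and may depend on the gene trees. Given the model
trees $(t_i,\theta_i)$, the data are alignments $S_1,\ldots,S_p$, where $S_i$
has $k$ sites generated at stationarity on $(t_i,\theta_i)$ and all sites are
independent.

\head{Definition 2}
A summary method maps a multiset of gene tree topologies to a species tree
topology, possibly using randomness. It is {\bf coalescent-based} if, for every
species tree, its probability of error $\eta(p)$ on the true trees
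$t_1,\ldots,t_p$ tends to $0$ as $p\to\infty$.

\vspace{.1in}
The GTR likelihood does not depend on the root. If a summary method needs
rooted trees, the rule that roots them is counted as part of the method.

\head{Definition 3}
Let $e(p,k)$ be the probability that a pipeline returns a wrong species tree
from $p$ genes of $k$ sites each. The pipeline is {\bf statistically
consistent} if, for every instance of the model,
\[
\lim_{p\to\infty}\ \limsup_{k\to\infty}\ e(p,k)=0 .
\]

Equivalently, the error tends to $0$ as $p$ and $k$ both increase, with $k$
large enough for $p$. This is the sense in which consistency is established in
\cite{wsb}, where the sequence length is chosen after the $p$ model trees. We
treat unrestricted growth of $p$ and $k$ separately.

Statistical binning was introduced by Mirarab et al.~\cite{binning}. Bayzid et
al.\ proved that its weighted form is consistent \cite[Theorem~2]{wsb} and that
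its unweighted form is not \cite[Theorem~3]{wsb}. Gupta \cite{gupta} reused
their description of the bins to analyze a quartet-based variant. These
arguments rest on the consistency of maximum likelihood for one gene
\cite{chang} and on the convergence of bootstrap support, for which Steel
\cite{steel-boot} gave a formal proof. Consistency with a bounded number of
sites per gene is a different property \cite{warnow}, and Roch, Nute and Warnow
\cite{rnw} showed that weighted binning can fail to have it.

In this paper,
\begin{itemize}
\item we give a short, self-contained proof of the consistency theorem of
\cite{wsb}, valid for every way of forming conflict-free bins (Theorem~1);
\item we deduce the inconsistency of unweighted binning (Theorem~2); and
\item we give a condition under which the order of the two limits is irrelevant
(Theorem~3), and show that some condition is needed (Example~1).
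\end{itemize}

\subsection*{Weighted Statistical Binning}

\paragraph{Forming the bins.}
Fix a threshold $B<1$. For each gene, compute a binary maximum likelihood (ML)
tree and the bootstrap support of its branches. Support may be based on any
fixed number of replicates, or on the exact bootstrap distribution. Two genes
\emph{conflict} if their ML trees have a pair of incompatible branches, both
with support above $B$. (Using ``at least $B$'' changes nothing below.) A
\emph{binning} is any partition of the genes in which no bin contains a
conflicting pair; that is, a proper coloring of the graph of conflicts. It may
depend on the data in any way.

\paragraph{Computing supergene trees.}
The score of a topology $s$ on gene $i$ is
\[
\ell_i(s)=\frac1k\log\,\sup_\theta\Pr(S_i\mid s,\theta).
\]
The \emph{supergene tree} of a bin $A$ is its fully partitioned ML topology.
Each gene keeps its own numerical parameters in such an analysis, so the
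supergene tree is a maximizer of $\sum_{i\in A}\ell_i(s)$.

\paragraph{Applying the summary method.}
In unweighted binning, the summary method receives one supergene tree per bin.
In weighted binning it receives $|A|$ copies of the tree of bin $A$. As noted
in \cite{wsb}, this amounts to letting every gene report the supergene tree of
its bin.

\section*{Results and Discussion}

\subsection*{Consistency without identifying the bins}

The proof in \cite{wsb} runs through two lemmas, an intermediate theorem and a
corollary. Its longest step is an induction through the clique stage and the
greedy stage of the coloring heuristic, which shows that the bins are
eventually the classes of genes with equal topology.

This step can be removed. Once the bins are weighted, it does not matter
whether the genes with a given topology occupy one bin or many. It matters only
that each gene reports its own true tree, and for this the definition of a
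proper coloring is enough. We keep two observations from \cite{wsb}: a union
bound over genes, and the fact that a common maximizer of several scores
maximizes their sum. They give directly
\[
e(p,k)\le\eta(p)+\sum_{i=1}^p\beta_i(k),
\]
where $\beta_i(k)$ is the probability that gene $i$, analyzed alone, fails to
single out its true tree with high support. The only other ingredient is that
$\beta_i(k)\to0$. This is taken as known in \cite{wsb}, and is proved here as
Lemma~1.

\subsection*{The order of the limits}

One might ask for $e(p,k)\to0$ however $p$ and $k$ tend to infinity. For
arbitrary coalescent-based summary methods this is false, even with the
heuristic of \cite{wsb} and identically distributed genes (Example~1). Thus the
theorem of \cite{wsb} cannot be read in that way.

The stronger conclusion does hold for identically distributed genes if the
summary method is \emph{stable} (Theorem~3). By this we mean that, for each
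species tree, the method is correct on every input whose topology frequencies
lie in some neighborhood of the MSC distribution. The exact version of ASTRAL
\cite{astral} is stable. Its quartet score is linear in the frequencies, and at
the MSC distribution the unrooted species tree is the unique maximizer, because
on any four species it is strictly the most probable unrooted gene tree
\cite{adr}.

\section*{Conclusions}

Weighted statistical binning is consistent because, with long enough sequences,
it returns to each gene its true tree. The heuristic used to balance the bins
plays no part in this, and can be replaced by any other proper coloring without
losing the guarantee. Like the original theorem, these results are asymptotic,
and do not say whether binning improves accuracy on short sequences.

\section*{Materials and Methods}
\subsection*{Proofs}

We use two textbook facts. First, if $t$ and $s$ are distinct unrooted binary
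trees on the same leaves, then there are leaves $a,b,c,d$ on which $t$ induces
$ab|cd$ and $s$ induces $ac|bd$ \cite{semple}. In particular, $t$ and $s$ have
a pair of incompatible branches. Second, Pinsker's inequality \cite{cover}
states that distributions $f,q$ on a finite set satisfy
\[
D(f\|q):=\sum_x f(x)\log\frac{f(x)}{q(x)}\ \ge\ \tfrac12\|f-q\|_1^2 .
\]

Call gene $i$ \emph{good} if $t_i$ is the unique maximizer of $\ell_i$ and all
branches of $t_i$ have bootstrap support above $B$. Otherwise call it
\emph{bad}, and let $\beta_i(k)$ be the probability of this event.

\head{Lemma 1}
For each $i$, $\beta_i(k)\to0$ as $k\to\infty$.

\pf
By bounded convergence we may condition on the model tree of the gene. Let $t$
be its topology and $\pi$ its distribution of site patterns, which is strictly
positive. Let $\mathcal Q$ be the set of pattern distributions of all GTR model
trees with topology other than $t$.

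We first show that the $\|\cdot\|_1$ distance $r$ from $\pi$ to $\mathcal Q$ is
positive. Given $s\ne t$, choose $a,b,c,d$ as above. In a GTR model with rate
matrix $R$ and diagonal matrix $\Pi$ of base frequencies, leaves $x,y$ at
distance $d_{xy}$ have joint distribution $J_{xy}=\Pi e^{d_{xy}R}$, with
determinant $e^{d_{xy}\operatorname{tr}R}\det\Pi$. Hence
\[
\det J_{ab}\det J_{cd}-\det J_{ad}\det J_{bc},
\]
a polynomial in the pattern probabilities, vanishes exactly when
$d_{ab}+d_{cd}=d_{ad}+d_{bc}$. It therefore vanishes for every model on $s$,
but not at $\pi$. There are finitely many $s$, so $r>0$.

For an alignment with pattern frequencies $f$, the score of $t$ minus the best
score of another topology is at least
\[
\inf_{q\in\mathcal Q}D(f\|q)-D(f\|\pi)\ \ge\
\tfrac12\inf_{q\in\mathcal Q}\|f-q\|_1^2-D(f\|\pi).
\]
The right side tends to $r^2/2$ as $f\to\pi$, so it exceeds $r^2/4$ on a
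neighborhood $U$ of $\pi$.

Now let $f$ be the observed frequencies and $f^*$ those of a bootstrap
replicate. Each coordinate of $f-\pi$ and of $f^*-f$ has mean zero and variance
at most $1/(4k)$, so $f$ and $f^*$ tend to $\pi$ in probability. The proportion
$Z$ of replicates outside $U$ has mean $\Pr(f^*\notin U)\to0$. Thus, with
probability tending to $1$, we have $f\in U$ and $Z<1-B$, and the gene is good.
\QED

\head{Comments}
Lemma~1 is not new. The determinant is the log-det invariant
\cite{steel-logdet}, and the last paragraph follows Steel \cite{steel-boot}.
We now prove the main theorem.

\head{Theorem 1}
For every $B<1$, every rule for choosing a binning, and every coalescent-based
summary method, the weighted statistical binning pipeline is statistically
consistent under GTR+MSC.

\pf
Two good genes with different true trees conflict, so
\begin{equation}\label{eq:key}
\text{the good genes in any bin have the same true tree.}
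\end{equation}
Suppose all $p$ genes are good. In each bin $A$, this common tree is the unique
maximizer of every term of $\sum_{i\in A}\ell_i$, and so it is the supergene
tree. Each gene therefore reports its true tree, and the summary method
receives exactly $t_1,\ldots,t_p$. Hence
\[
e(p,k)\le\eta(p)+\sum_{i=1}^p\beta_i(k).
\]
The sum tends to $0$ as $k\to\infty$ by Lemma~1, and $\eta(p)\to0$ as
$p\to\infty$.
\QED

\vspace{.1in}
This completes the proof of \cite[Theorem~2]{wsb}. The remaining results are
complements to it.

\subsection*{Unweighted binning}

The heuristic of \cite{binning,wsb} starts with a large set of pairwise
conflicting genes and gives each its own bin. It then repeatedly takes a gene
that conflicts with the most bins, and puts it in a smallest bin with which it
has no conflict. If there is no such bin, it opens a new one. In both stages, a
bin is opened only by a gene that conflicts with every existing bin.

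\head{Theorem 2}
With this heuristic, the unweighted pipeline is statistically inconsistent
under GTR+MSC, for every summary method.

\pf
Suppose all genes are good. By \eqref{eq:key}, a gene does not conflict with a
bin that already contains its topology, so no topology gets a second bin. We
finish as in \cite{wsb}. Every topology has positive probability under the MSC.
So, with probability tending to $1$ as $k\to\infty$ and then $p\to\infty$, the
summary method receives every topology exactly once. This input does not depend
on the species tree, and the output on it cannot be correct with probability
$1$ for two species trees with different unrooted topologies.
\QED

\subsection*{Arbitrary growth rates}

When $p$ is much larger than $k$, some genes will be bad. The next proof bounds
the number of other genes that they can mislead.

\head{Theorem 3}
In Theorem~1, suppose that the model trees $(t_i,\theta_i)$ are identically
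distributed and that the summary method is stable. Then $e(p,k)\to0$ as
$\min(p,k)\to\infty$.

\pf
Every score lies in $[-C,0]$, where $C=n\log4$, since on any topology the
Jukes--Cantor model with long branches approaches the uniform distribution on
patterns. Fix $\delta>0$. Call gene $i$ \emph{strong} if it is good and
$\ell_i(t_i)-\ell_i(s)\ge\delta$ for all $s\ne t_i$.

Consider a bin $A$ with $g\ge1$ strong genes and $b$ bad genes. By
\eqref{eq:key}, its good genes share a true tree $t$. If its supergene tree is
$s\ne t$, then
\[
0\ \ge\ \sum_{i\in A}\bigl(\ell_i(t)-\ell_i(s)\bigr)\ \ge\ g\delta-bC,
\]
so $g\le bC/\delta$. Summing over such bins, the fraction $W$ of genes that
report a wrong tree satisfies, for every $p$,
\[
\mathbb E\,W\le\Pr(\text{gene $1$ is not strong})+\frac C\delta\,\beta_1(k).
\]
By the proof of Lemma~1, the upper limit of the right side as $k\to\infty$ is
at most $\Pr(r^2/4<\delta)$, where $r>0$ is determined by the model tree of
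gene~$1$. Letting $\delta\to0$ shows that $\sup_p\mathbb E\,W\to0$ as
$k\to\infty$. Together with the law of large numbers for $t_1,\ldots,t_p$, this
shows that the reported topology frequencies converge in probability to the MSC
distribution as $\min(p,k)\to\infty$. Stability gives the result.
\QED

\vspace{.1in}
The following example shows that stability cannot simply be omitted. It builds
on the observation in \cite{rnw} that uninformative genes level the sizes of
the bins.

\head{Example 1}
Let $n=4$. Consider the summary method that returns $ac|bd$ if some topology is
absent from its input or two topologies have counts within $1$ of each other,
and otherwise returns the most frequent topology. On true gene trees all three
topologies have positive probability, so the exceptional cases have probability
tending to $0$ by the central limit theorem. The most probable topology is that
of the species tree \cite{adr}, so the method is coalescent-based.

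Take the species tree $(((a,b),c),d)$, with Jukes--Cantor evolution under one
molecular clock for all genes. Let $B=1/2$ and break ML ties uniformly at
random. Use the heuristic above, starting from at least two genes whenever a
conflict exists. Call a gene \emph{resolved} if its internal branch passes the
threshold. Let $q_1,q_2,q_3$ be the probabilities that a gene is resolved as
$ab|cd$, $ac|bd$, $ad|bc$. Symmetry in $a$ and $b$ gives $q_2=q_3$, and Lemma~1
gives $q_1>q_2>0$ for all large $k$. A gene is unresolved with probability
$u>0$, because the three topologies tie on an alignment of four identical
sequences and on all its replicates.

Fix such a $k$ and let $p\to\infty$. The following holds with probability
tending to $1$. The resolved genes are placed first, since each conflicts with
an initial bin and unresolved genes conflict with none. They fill three bins of
sizes $q_jp+o(p)$. Each of the $up+o(p)$ unresolved genes then joins a smallest
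bin, so the second and third bins become equal in size and afterwards stay
within $1$ of each other. If the three supergene trees are distinct, two counts
are within $1$; otherwise a topology is absent. Either way the output is
$ac|bd$. Thus $\lim_{p\to\infty}e(p,k)=1$ for every large $k$.

\begin{thebibliography}{99}

\bibitem{wsb}
Bayzid MS, Mirarab S, Boussau B, Warnow T (2015) Weighted statistical binning:
enabling statistically consistent genome-scale phylogenetic analyses. PLoS ONE
10(6): e0129183. arXiv:1412.5454.

\bibitem{binning}
Mirarab S, Bayzid MS, Boussau B, Warnow T (2014) Statistical binning enables an
accurate coalescent-based estimation of the avian tree. Science 346: 1250463.

\bibitem{gupta}
Gupta A (2016) Improving gene trees without more data. MS thesis, University of
Illinois at Urbana-Champaign. arXiv:2511.03692.

\bibitem{chang}
Chang JT (1996) Full reconstruction of Markov models on evolutionary trees:
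identifiability and consistency. Math Biosci 137: 51--73.

\bibitem{steel-boot}
Steel M (2015) A consistency lemma in statistical phylogenetics.
arXiv:1501.06623.

\bibitem{warnow}
Warnow T (2015) Concatenation analyses in the presence of incomplete lineage
sorting. PLoS Currents: Tree of Life.

\bibitem{rnw}
Roch S, Nute M, Warnow T (2019) Long-branch attraction in species tree
estimation: inconsistency of partitioned likelihood and topology-based summary
methods. Syst Biol 68: 281--297. arXiv:1803.02800.

\bibitem{astral}
Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS, Warnow T (2014) ASTRAL:
genome-scale coalescent-based species tree estimation. Bioinformatics 30:
i541--i548.

\bibitem{adr}
Allman ES, Degnan JH, Rhodes JA (2011) Identifying the rooted species tree from
the distribution of unrooted gene trees under the coalescent. J Math Biol 62:
833--862.

\bibitem{semple}
Semple C, Steel M (2003) Phylogenetics. Oxford University Press.

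\bibitem{cover}
Cover TM, Thomas JA (2006) Elements of Information Theory, 2nd edition. Wiley.

\bibitem{steel-logdet}
Steel M (1994) Recovering a tree from the leaf colourations it generates under
a Markov model. Appl Math Lett 7(2): 19--23.

\end{thebibliography}

\end{document}
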